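# A Sharp R/X Threshold for Local Stabilization of the Flat Voltage Profile in Load-Only Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distribution lines allow voltage regulation without communication, however deep and heavily loaded the network is. We use the exact AC model of a radial network in which no bus exports active power, the reference voltages are equal, and reactive power is unconstrained. Each bus integrates its own voltage error. Suppose every line has R/X ratio at least $2\sqrt2$. Then one explicit set of positive gains gives local exponential convergence for every demand that keeps a prescribed margin from the line transfer limits. For a fixed margin and impedance spread, the rate is inverse polynomial in the network size. The constant $2\sqrt2$ is sharp: on a homogeneous line with ratio $\kappa<2\sqrt2$, feasible demands that defeat all positive gains first appear at length $\Theta(\exp(2\pi\kappa/\sqrt{8-\kappa^2}))$. Above the threshold, the gains on a long homogeneous line of length $n$ must, for some demands, differ by a factor of order at least $n^2$.

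## I. Introduction

Inverters in a distribution network can support voltage by injecting reactive power, but they often have no means of exchanging measurements. The simplest policy is for each one to raise its injection while its own voltage is low and to lower it while the voltage is high.

Zhang, Domínguez-García and Tse [1] studied this policy through the sensitivity matrix $\mathbf M$ of squared voltages to reactive injections. They call a demand stable if $\mathbf{DM}+\mathbf M^T\mathbf D\succ0$ for a diagonal gain matrix $\mathbf D$. Using an approximation of $\mathbf M$, they argue that the stable demands disappear as a line with admittances $1-j$ grows longer. They conclude that deep networks are likely to need communication.

That example fixes the R/X ratio at one. Is depth an obstacle for every kind of line, or are there lines on which local control handles every strictly feasible demand at every depth?

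We answer this question for networks with net demand at every bus and a flat reference profile. Convergence always means local exponential convergence. If all R/X ratios are at least $2\sqrt2$, fixed gains that decay polynomially with depth work on every tree, up to any prescribed margin from the transfer limits. The ratios need not be equal or ordered. For any smaller ratio, all positive gains can fail on a long homogeneous line, and we find the critical length up to an absolute constant factor. The positive result includes demands at which the test of [1] fails for all positive gains.

Much of the convergence theory since [1] uses a linearized power flow, in which $\mathbf M$ is constant and positive definite [2]–[4]. Russell et al. [5] retain losses and impose a spectral radius constraint at one operating point. The need for communication shown in [6] arises from reactive power limits, a different mechanism from the one studied here.

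For the exact equations, uniform R/X networks have an energy function [7], [8], and the matrix $\mathbf H$ below is a reduced Hessian of it. Aolaritei et al. [9] and Dai [10] derive sign properties of the Jacobian under conditions on the flows, within regions defined by its nonsingularity. Here reactive power flows toward the feeder, and nonsingularity on the whole feasible set is proved rather than assumed. Exact single-line thresholds appear in [11], [12]. To our knowledge, neither the threshold $2\sqrt2$ nor a load-independent gain rule covering this range of demands was known.

We borrow three classical ideas. Separating gains to stabilize a matrix goes back to Fisher and Fuller [13], and resembles the time grading of cascaded tap changers. The determinant obstruction to integral control is in [14]. Our estimates are versions of Hardy's inequality [15].

Section II gives the model, Section III the algorithm, and Section IV the results. Section V treats examples and Section VI concludes. The proofs are in the Appendix.

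## II. Model and Problem Formulation

The network is a tree on buses $0,\dots,n$, rooted at the feeder bus $0$, where $|V_0|=1$. Line $k$ joins bus $k$ to its parent $k^-$. Its impedance is $z_k=r_k+jx_k=|z_k|e^{j\phi_k}$, with $r_k,x_k>0$. The network is *homogeneous* if all impedances are equal, and we then write $\kappa=r/x$.

Let $h_k$ be the number of lines between bus $k$ and the root, and let $h=\max_k h_k$. Let $\mathcal D_k$ be the set of strict descendants of $k$, and let $m_k\ge1$ be the number of leaves in the subtree rooted at $k$.

Bus $k$ injects $P_k+jQ_k$. Line $k$ draws the complex power $S_k'$ from its parent and delivers $S_k$. The exact power flow equations [16] are

$$
\begin{aligned}
|V_{k^-}|^2&=|V_k|^2+2\operatorname{Re}(\bar z_kS_k)+|z_kS_k|^2/|V_k|^2,\\
S_k'&=S_k+z_k|S_k|^2/|V_k|^2,\\
S_k&=-P_k-jQ_k+\textstyle\sum_{i^-=k}S_i'.
\end{aligned}\tag{1}
$$

A *demand* is a vector $\mathbf p=(P_1,\dots,P_n)\le\mathbf 0$. It is *feasible* if (1) has a solution with all $|V_k|=1$ for some $\mathbf q=(Q_1,\dots,Q_n)$. No controller, centralized or not, can attain the flat profile at any other demand.

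**Remark.** As in [1], $\mathbf q$ is unconstrained.

### A. The Operating Point

At a flat profile, write $V_{k^-}/V_k=e^{j\theta_k}$, so that $z_k\bar S_k=e^{j\theta_k}-1$. The active flows $A_k=\operatorname{Re}S_k$ and $A_k'=\operatorname{Re}S_k'$ satisfy

$$
|z_k|A_k=\cos(\phi_k-\theta_k)-\cos\phi_k,\qquad
|z_k|A_k'=\cos\phi_k-\cos(\phi_k+\theta_k).\tag{2}
$$

Thus line $k$ reaches its transfer limit at $\theta_k=\phi_k$.

Every feasible demand has exactly one flat solution with $0\le\theta_k\le\phi_k$ for all $k$. Indeed, in any flat solution the flows $A_k$ are nonnegative, so $\theta_k\in[0,2\phi_k]$. Working up from the leaves, choose on each line the unique angle in $[0,\phi_k]$ that delivers the required power. This never increases an angle, a loss or a flow, so the construction can be completed.

We call this solution the *operating point*. It is the one selected by the angle condition of [1]. Its angles are continuous and nondecreasing in the loads $-P_k$.

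For $0<\eta<1$, define

$$
\mathcal F_\eta=\{\mathbf p\text{ feasible}:\ \theta_k\le(1-\eta)\phi_k\text{ for all }k\}.
$$

This set is compact and star-shaped about $\mathbf 0$. A demand is *strictly feasible* if it lies in some $\mathcal F_\eta$. If $\mathbf p$ is feasible and $0\le t<1$, then $t\mathbf p$ is strictly feasible.

## III. Local Control Algorithm

We use the update of [1] unchanged:

$$
Q_k[t+1]=Q_k[t]-d_k\big(|V_k[t]|^2-1\big),\qquad d_k>0.\tag{3}
$$

Let $\mathbf D=\operatorname{diag}(d_k)$. Call $\mathbf p$ *regular* if the Jacobian of (1) with respect to the voltage magnitudes and flows is nonsingular at the operating point. The voltages are then locally smooth functions of $\mathbf q$, and we set $M_{ik}(\mathbf p)=\partial|V_i|^2/\partial Q_k$.

**Definition 1.** The matrix $\mathbf D$ *stabilizes* $\mathbf p$ if $\mathbf p$ is regular and $\mathbf I-\mathbf{DM}(\mathbf p)$ has spectral radius less than one.

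In that case (3), coupled with the nonlinear equations (1), converges exponentially from a neighborhood of the operating point.

## IV. Convergence of the Local Control Algorithm

We address three questions.

1. When can gains chosen without knowledge of the demand stabilize all of $\mathcal F_\eta$?
2. When this can fail, how long must a line be before it does?
3. Is it necessary to use very unequal gains?

### A. Convergence at Every Depth

**Theorem 1.** *Consider any tree with $r_k/x_k\ge2\sqrt2$ for every $k$. Then every feasible demand is regular. Fix $0<\eta<1$ and put*

$$
\Gamma=\frac{\max_k|z_k|}{\min_kx_k},\qquad
\gamma=\frac{160\,\Gamma^3}{\eta},\qquad
d_k=\frac{m_k\,h_k^{-\gamma}}{24\,n^3\max_i|z_i|}.
$$

*These gains stabilize every $\mathbf p\in\mathcal F_\eta$. The spectral radius of $\mathbf I-\mathbf{DM}(\mathbf p)$ is at most $1-c_0n^{-4}h^{-\gamma}$, where $c_0>0$ depends only on $\Gamma$ and $\eta$.*

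The exponent $\gamma$ is independent of size and topology, but it is far too large for use in design. For homogeneous networks the exponent $5$ suffices for stability, whatever the ratio.

**Theorem 2.** *Consider a homogeneous tree with any $\kappa>0$. Let $\mathcal P\subseteq\mathcal F_\eta$ be a compact connected set of regular demands containing $\mathbf 0$. For all sufficiently small $\epsilon>0$, the gains*

$$
d_k=\frac{\epsilon\,m_k}{(h_k-1+\eta)^5}\tag{4}
$$

*stabilize every $\mathbf p\in\mathcal P$. If $\kappa\ge2\sqrt2$, one may take $\mathcal P=\mathcal F_\eta$.*

Regularity would also be required if $\mathbf D$ were a full matrix. So on a homogeneous tree, a full constant gain matrix stabilizes no compact connected set $\mathbf 0\in\mathcal P\subseteq\mathcal F_\eta$ that local control cannot.

### B. Effect of Depth Below the Threshold

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Consider a homogeneous line network with $n$ lines and $0<\kappa<2\sqrt2$, and let*

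$$
N_\kappa=\exp\frac{2\pi\kappa}{\sqrt{8-\kappa^2}}.
$$

*(i) If $n\le c_1N_\kappa$, then for each $\eta$ and all small enough $\epsilon$, the gains (4) stabilize all of $\mathcal F_\eta$.*

*(ii) If $n\ge c_2N_\kappa$, there is a strictly feasible regular demand at which $\mathbf I-\mathbf{DM}$ has a real eigenvalue greater than one for every positive diagonal $\mathbf D$.*

The constant has a simple informal explanation. Losses force the angle at depth $k$ to be at most about $1/(\kappa k)$. The Jacobian behaves like a Laplacian minus the potential $2\theta_k^2$, which is at most about $2/(\kappa k)^2$. By Hardy's inequality, the Laplacian dominates the potential $1/(4k^2)$ and no larger multiple of it. The two coefficients agree when $\kappa^2=8$.

### C. Necessity of Graded Gains

On a homogeneous line, let $\mathbf p^*$ be the demand located entirely at bus $n$ for which $\theta_1=\phi/2$. It lies in $\mathcal F_{1/2}$.

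**Theorem 4.** *Let $\kappa\ge2\sqrt2$. For all sufficiently large $n$, the homogeneous line has $M_{nn}(\mathbf p^*)<0$. Moreover, every positive diagonal $\mathbf D$ that stabilizes $\mathbf p^*$ satisfies $\max_k d_k/\min_k d_k\ge c_3n^2$, where $c_3>0$ depends only on $\kappa$.*

At $\mathbf p^*$, the last bus lowers its own voltage by injecting reactive power. Hence $\mathbf{DM}+\mathbf M^T\mathbf D\succ0$ fails for every positive diagonal $\mathbf D$. On long lines equal gains also fail, however small they are. Nevertheless, the gains (4) with $\eta=1/2$ and small $\epsilon$ stabilize $\mathbf p^*$.

## V. Case Studies

Consider the line of [1], which has $\kappa=1$. The largest possible angles come from $\theta_1=\phi$ and $A_{k+1}'=A_k$. They are approximately $45^\circ$, $20.53^\circ$, $14.73^\circ$ and $11.60^\circ$. Eliminating from the far end, the matrix $\mathbf H$ in (14) has the following rounded pivots.

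| Lines | Pivots |
|---|---|
| 3 | 0.966, 0.791, 0.077 |
| 4 | 0.979, 0.881, 0.684, −0.148 |

The off-diagonal entries of $\mathbf H$ are nonpositive, and all entries are nonincreasing in the angles, so these angles are the worst case. By the arguments of Appendices C and D, every strictly feasible demand can be stabilized with three lines, while some cannot with four.

The length scale grows quickly with the ratio. For $\kappa=1$, $2$, $2.5$ and $2.8$, the values of $N_\kappa$ are about $11$, $535$, $1.4\times10^5$ and $1.3\times10^{19}$.

The restriction $\mathbf p\le\mathbf 0$ cannot simply be dropped. If generators replace the losses along a line, all angles can equal any given $\theta\in(0,\phi)$. Taking $\rho_k=k$ in (14) shows that $\mathbf H$ then loses definiteness on long lines, for every $\kappa$.

## VI. Conclusion

For load-only radial networks regulated to a flat profile, the R/X ratio decides whether depth can prevent local stabilization by (3). At or above $2\sqrt2$ it cannot, provided the gains are suitably graded. Below $2\sqrt2$ it can, and on a homogeneous line it does so at length $\Theta(N_\kappa)$. The results do not cover regions of attraction, reactive power limits or unbalanced networks. On a homogeneous line above the threshold, the smallest gain spread that stabilizes $\mathcal F_{1/2}$ lies between orders $n^2$ and $n^5$, and its exact order remains open.

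## Appendix A: Preliminaries

We omit the index $k$ when only one line is involved. Put $u=1-\cos\theta$. By (2),

$$
|z|A=\sin\theta\sin\phi-u\cos\phi,\qquad
|z|A'=\sin\theta\sin\phi+u\cos\phi.\tag{5}
$$

Hence $|z|^2AA'=u(2\sin^2\phi-u)$, and for $\theta>0$,

$$
\frac1A-\frac1{A'}=\frac{2r}{2\sin^2\phi-u}.\tag{6}
$$

Let $\rho_k=\delta|V_k|$ and $y_k=\delta Q_k$, with $\rho_0=0$. Linearizing (1) at the operating point gives

$$
\begin{aligned}
\rho_{k^-}&=(1-2u)\rho_k+\operatorname{Re}(e^{j\theta}\bar z\,\delta S_k),\\
\bar z\,\delta S_k'&=\bar z\,\delta S_k+2\operatorname{Re}\big((e^{j\theta}-1)\bar z\,\delta S_k\big)-4u\rho_k,\\
\delta S_k&=-jy_k+\textstyle\sum_{i^-=k}\delta S_i'.
\end{aligned}\tag{7}
$$

Regularity means that (7) is uniquely solvable for each $\mathbf y$. In that case $2\boldsymbol\rho=\mathbf{My}$.

We use the following Hardy inequality on trees.

**Lemma 5.** *Let $\tau_k=h_k-1+\delta$ with $\delta>0$, and let $K>0$ and $\ell\ge1$. Suppose that $B_{ki}=0$ unless $i\in\mathcal D_k$. Suppose also that for every bus $k$, with $\sigma=\tau_k$, and every level $\tau>\sigma$,*

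$$
\Big(\sum_{i:\,\tau_i=\tau}|B_{ki}|^2\Big)^{1/2}\le\frac K{\sqrt{\sigma\tau}}\Big(\frac\sigma\tau\Big)^\ell .
$$

*Then $\|\mathbf B\|_2<K/\ell$.*

*Proof.* Rows on the same level have disjoint supports. So the right side bounds the norm of the block of $\mathbf B$ between levels $\sigma$ and $\tau$. Apply Schur's test to the finite matrix of these bounds, with test vector $\sigma^{-1/2}$. The required estimates are

$$
\sum_{\tau>\sigma}\tau^{-\ell-1}<\sigma^{-\ell}/\ell,\qquad
\sum_{\sigma<\tau}\sigma^{\ell-1}\le\tau^\ell/\ell,
$$

and both follow by comparison with integrals. ∎

In applying the lemma, note that the $m_i$ on any one level of $\mathcal D_k$ sum to at most $m_k$.

## Appendix B: Proof of Theorem 1

Here $\phi_k\le\phi_0:=\arcsin(1/3)$ for every line.

### 1. Elimination from the leaves

We solve (7) in the form

$$
\delta S_k=-W_k\rho_k+F_k,\qquad \delta S_k'=-W_k'\rho_{k^-}+F_k'.
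$$

The last equation of (7) gives $W_k=\sum_{i^-=k}W_i'$ and $F_k=-jy_k+\sum_{i^-=k}F_i'$. Define

$$
\Delta=1-2u-\operatorname{Re}(e^{j\theta}\bar zW),\qquad
E=4u+2\operatorname{Re}\big((e^{j\theta}-1)\bar zW\big).
$$

If $\Delta\ne0$, the other two equations give

$$
\begin{aligned}
\Delta\rho_k-\rho_{k^-}&=-\operatorname{Re}(e^{j\theta}\bar zF),\\
W'&=(W+E/\bar z)/\Delta,\\
F'&=F+W'\operatorname{Re}(e^{j\theta}\bar zF)+2\operatorname{Re}\big((e^{j\theta}-1)\bar zF\big)/\bar z .
\end{aligned}\tag{8}
$$

The main step is to find a set that this recursion preserves on every admissible line. Let $\mathcal K\subset\mathbb C$ be the closed triangle with vertices $0$, $2$ and $4+j\sqrt2=3\sqrt2e^{j\phi_0}$.

**Lemma 6.** *If $0\le\theta\le\phi\le\phi_0$ and $W\in A\mathcal K$, then $3/5\le\Delta\le1$ and $W'\in A'\mathcal K$.*

*Proof.* By scaling, assume $|z|=1$. Write $c=\cos\theta$ and $s=\sin\theta$. Then $s\le x\le1/3$, and both $u$ and $A$ lie in $[0,1-r]\subset[0,0.06]$. By (5),

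$$
A'=A+2ur,\qquad AA'=u(2x^2-u),\qquad sA=u\xi,
$$

where $\xi=x+\sin(\phi-\theta)\in[0,2x]$.

Write $W=Aw$ with $w\in\mathcal K$, and let $\bar zw=a+jb$. Then

$$
\Delta=1-2u-A(ca-sb),\qquad E=u(4-2Aa-2\xi b).
$$

We have $a\le3\sqrt2$ and $b\le\sqrt2$. Also $ca-sb=\operatorname{Re}(e^{j(\theta-\phi)}w)\in[0,3\sqrt2]$. These bounds give $3/5\le\Delta\le1$ and $E\ge0$.

The triangle $\mathcal K$ is the part of the sector $0\le\arg w\le\phi_0$ on which

$$
f(w):=\operatorname{Re}w-\sqrt2\operatorname{Im}w\le2.
$$

Since $E\ge0$, the point $W'=(W+zE)/\Delta$ lies in the sector. Put $g=f(z)=r-\sqrt2x\in(0,1]$. It remains to prove

$$
Af(w)+gE\le2A'\Delta.\tag{9}
$$

This inequality is affine in $w$, so it suffices to check the three vertices.

At $w=0$ it reads $4ug\le2A'(1-2u)$. This holds because $A'\ge s^2+ur=u(2-u+r)\ge2.88u$ and $1-2u\ge0.88$.

At the other two vertices $f(w)=2$, and (9) follows on multiplying the next inequality by $u$:

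$$
g(4-2Aa-2\xi b)+4A'+2(2x^2-u)(ca-sb)\le4r.\tag{10}
$$

At $w=2$ we have $a=2r$, $b=-2x$ and $ca-sb\le2$. Also $A'-u\le x^2$. So the left side of (10) is at most

$$
4r-4\sqrt2x+x^2(8g+12).
$$

For $x\le1/3$ we have $x(8g+12)\le x(20-8\sqrt2x)<5.5<4\sqrt2$, which proves (10).

At $w=4+j\sqrt2$ we have $a=4r+\sqrt2x$ and $b=\sqrt2r-4x\ge0$. Dropping the terms in $b$ and using $c\le1$, the left side of (10) is at most

$$
4r+4x(xa-\sqrt2)+2A(2-ga)+2u(4r-a).
$$

The last three terms are nonpositive, because $xa\le\sqrt2$, $a\ge4r$, and

$$
ga=4-6x^2-3\sqrt2\,rx\ge4-\tfrac23-\tfrac43=2.
$$

This proves (10) at the last vertex. ∎

At a leaf, $W_k=0$. Since $P_k\le0$, we have $\sum_{i^-=k}A_i'\le A_k$. The set $\mathcal K$ is convex and contains $0$, so induction gives $W_k\in A_k\mathcal K$ and $\Delta_k\in[3/5,1]$ for every $k$. The first equation of (8) then determines $\boldsymbol\rho$ from the root downward. Thus every feasible demand is regular.

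By (5), $|z|A\le|z|A'\le2\theta/3$, so $|zW|,|zW'|\le3\theta$. It follows that

$$
|F'-F|\le5\theta|F|,\qquad 1-\Delta\le4\theta,\qquad |F'/\Delta-F|\le15\theta|F|.\tag{11}
$$

### 2. The loss terms are small in a weighted norm

Let $\mathbf p\in\mathcal F_\eta$. Choose units so that $\min_kx_k=1$, and hence $\max_k|z_k|=\Gamma$.

The right side of (6) is at least $9r>25$, and $A_k'\le A_{k^-}$ whenever $k^-\ne0$. Summing along a path gives $A_k\le1/(25h_k)$.

By concavity in $\theta$, we have $|z|A\ge\theta(1-\cos\phi)/\phi\ge\frac12\theta\sin\phi$. Hence $\theta_k\le2\Gamma^2A_k$. The flows on one level of $\mathcal D_k$ sum to at most $A_k$, so

$$
\sum_{i\in\mathcal D_k,\ h_i=\tau}(15\theta_i)^2\le\frac{4\Gamma^4}{h_k\tau}.\tag{12}
$$

Put $\alpha=\gamma/10=16\Gamma^3/\eta$, $\omega_k=h_k^{2\alpha}$ and $\|\mathbf v\|_\omega^2=\sum_k\omega_k|v_k|^2$. Let $\Pi_k$ be the product of the $\Delta_i$ along the path from the root to $k$, including line $k$. Define

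$$
\tilde\rho_k=\Pi_k\rho_k,\qquad
\tilde y_k=\Pi_ky_k,\qquad
Z_k=\tilde y_k+\sum_{i\in\mathcal D_k}\tilde y_i,\qquad
G_k=\Pi_kF_k+jZ_k .
$$

The recursion for $F$ gives $G_k=\sum_{i\in\mathcal D_k}\Pi_i(F_i'/\Delta_i-F_i)$. By (11),

$$
|G_k|\le\sum_{i\in\mathcal D_k}15\theta_i\big(|Z_i|+|G_i|\big).
$$

By (12), Lemma 5 applies to $B_{ki}=15\theta_i(h_k/h_i)^\alpha$ with $\delta=1$, $K=2\Gamma^2$ and $\ell=\alpha$. The norm is less than $\eta/(8\Gamma)$, and therefore $\|\mathbf G\|_\omega\le\frac\eta{4\Gamma}\|\mathbf Z\|_\omega$.

The first equation of (8) becomes

$$
\tilde\rho_k-\tilde\rho_{k^-}=X_kZ_k+e_k,\qquad
\|\mathbf e\|_\omega\le\tfrac\eta2\|\mathbf Z\|_\omega,\tag{13}
$$

where $\tilde\rho_0=0$ and

$$
X_k=\frac{|z_k|\sin(\phi_k-\theta_k)}{\Delta_k}\in[\eta,2\Gamma],\qquad
e_k=-\frac{\operatorname{Re}(e^{j\theta_k}\bar z_kG_k)}{\Delta_k}.
$$

The map $\mathbf Z\mapsto\mathbf e$ is given by a real matrix. Extending it linearly, (13) and its norm bound also hold for complex $\mathbf y$.

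### 3. Location of the eigenvalues

Let $d_k^0=m_kh_k^{-\gamma}$, and suppose $\mathbf D^0\mathbf{My}=\lambda\mathbf y$ with $\mathbf y\ne\mathbf 0$. Then $2d_k^0\tilde\rho_k=\lambda\tilde y_k$.

Multiply (13) by $\omega_k\bar Z_k$ and sum over $k$. The right side is $(1+\epsilon_1)\sum_k\omega_kX_k|Z_k|^2$ for some complex $\epsilon_1$ with $|\epsilon_1|\le1/2$.

Put $\omega_k^+=(h_k+1)^{2\alpha}$ and $v_k=\tilde y_k\sqrt{\omega_k/d_k^0}$. Summation by parts turns the left side into

$$
\sum_k\tilde\rho_k\Big(\omega_k\overline{\tilde y_k}-(\omega_k^+-\omega_k)\sum_{i\in\mathcal D_k}\overline{\tilde y_i}\Big)
=\frac\lambda2\Big(\|\mathbf v\|_2^2-\sum_k\sum_{i\in\mathcal D_k}v_kB_{ki}\bar v_i\Big),
$$

where, with $\sigma=h_k$ and $\tau=h_i$,

$$
B_{ki}=\big((1+1/\sigma)^{2\alpha}-1\big)\sqrt{m_i/m_k}\,(\sigma/\tau)^{6\alpha}.
$$

Since $\tau\ge\sigma+1$, the first factor is at most $(2\alpha/\sigma)(\tau/\sigma)^{2\alpha-1}$. Lemma 5 with $K=2\alpha$ and $\ell=4\alpha$ gives $\|\mathbf B\|_2<1/2$. Therefore

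$$
\lambda=2\,\frac{\sum_k\omega_kX_k|Z_k|^2}{\|\mathbf v\|_2^2}\cdot\frac{1+\epsilon_1}{1+\epsilon_2},\qquad|\epsilon_1|,|\epsilon_2|\le\tfrac12 .
$$

In particular, $|\arg\lambda|\le\pi/3$.

To bound $|\lambda|$, note that $h^{-\gamma}\le d_k^0\le n$. The weights increase with depth, so $\|\mathbf Z\|_\omega\le n\|\tilde{\mathbf y}\|_\omega$. From $\tilde y_k=Z_k-\sum_{i^-=k}Z_i$ we get $\|\tilde{\mathbf y}\|_\omega\le2^{\alpha+1}\sqrt n\,\|\mathbf Z\|_\omega$. Hence

$$
\tfrac23\,\eta\,4^{-\alpha-1}n^{-1}h^{-\gamma}\le|\lambda|\le12\Gamma n^3 .
$$

The gains of the theorem are $\mathbf D=\epsilon\mathbf D^0$ with $\epsilon=1/(24\Gamma n^3)$. Thus

$$
|1-\epsilon\lambda|^2\le1-\epsilon|\lambda|+\epsilon^2|\lambda|^2\le1-\epsilon|\lambda|/2,
$$

which gives the stated bound. ∎

## Appendix C: Proof of Theorem 2

### 1. An exact factorization

Scale so that $|z|=1$. Put $\beta_k=\kappa\tan\theta_k$ and $Y_k=y_k+\sum_{i\in\mathcal D_k}y_i$.

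The last two equations of (7) give $\operatorname{Im}(\bar z\,\delta S_k)=\operatorname{Im}(\bar z\,\delta S_k')=-rY_k$. The first two then give

$$
\begin{aligned}
\operatorname{Re}(\bar z\,\delta S_k)&=(\rho_k+\rho_{k^-})\sec\theta_k-2\rho_k-x\beta_kY_k,\\
\operatorname{Re}(\bar z\,\delta S_k')&=2\rho_{k^-}-(\rho_k+\rho_{k^-})\sec\theta_k+x\beta_kY_k .
\end{aligned}
$$

The remaining real part of the balance equation is $\mathbf H\boldsymbol\rho=x\mathbf{Ty}$, where $\mathbf H$ is symmetric and

$$
\begin{aligned}
\boldsymbol\rho^T\mathbf H\boldsymbol\rho&=\sum_k\Big[(\rho_k-\rho_{k^-})^2-(\sec\theta_k-1)(\rho_k+\rho_{k^-})^2\Big],\\
(\mathbf{Ty})_k&=y_k-\beta_kY_k-\sum_{i^-=k}\beta_iY_i .
\end{aligned}\tag{14}
$$

Thus $\mathbf p$ is regular exactly when $\mathbf H$ is nonsingular, and then $\mathbf M=2x\mathbf H^{-1}\mathbf T$. Since $\mathbf H(\mathbf 0)\succ0$ and $\mathcal P$ is connected, $\mathbf H\succ0$ throughout $\mathcal P$.

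### 2. Decay of the angles

Let $i^-=k\ne0$ and $\theta_i>0$. From $A_i'\le A_k$ and (5) we get $\theta_i<\theta_k$ and

$$
\sin(\theta_k-\theta_i)\ge\sin\theta_k-\sin\theta_i\ge\kappa(u_k+u_i)\ge\kappa\sin\theta_k\sin\theta_i .
$$

The last step uses $u\ge\frac12\sin^2\theta$. Dividing by the right side gives $1/\beta_i\ge1/\beta_k+1$.

At depth one, convexity of the tangent gives $\beta_k\le1-\eta\le1/(1+\eta)$. Therefore, on $\mathcal F_\eta$,

$$
0\le\beta_k\le\frac1{\tau_k+1},\qquad\tau_k=h_k-1+\eta.\tag{15}
$$

In particular, $\mathbf T$ is triangular with positive diagonal when parents are listed before children.

### 3. Stability

Let $d_k^0=m_k\tau_k^{-5}$. For complex $\mathbf y\ne\mathbf 0$, put $v_k=|y_k|\sqrt{\tau_k/((\tau_k+1)d_k^0)}$.

By (15), $T_{kk}\ge\tau_k/(\tau_k+1)$, and $|T_{ki}|\le2/(\tau_k+1)$ for $i\in\mathcal D_k$. So

$$
\operatorname{Re}\,\mathbf y^H(\mathbf D^0)^{-1}\mathbf{Ty}\ge\|\mathbf v\|_2^2-\mathbf v^T\mathbf{Bv}.
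$$

Here $B_{ki}$ is supported on $i\in\mathcal D_k$ and, with $\sigma=\tau_k$ and $\tau=\tau_i$,

$$
B_{ki}=\frac2{\sqrt{\sigma\tau}}\sqrt{\frac{\tau+1}{\sigma+1}}\sqrt{\frac{m_i}{m_k}}\Big(\frac\sigma\tau\Big)^{5/2}
\le\frac2{\sqrt{\sigma\tau}}\sqrt{\frac{m_i}{m_k}}\Big(\frac\sigma\tau\Big)^2 .
$$

Lemma 5 gives $\|\mathbf B\|_2<1$, so this real part is positive.

Now suppose $\mathbf D^0\mathbf{My}=\lambda\mathbf y$, and put $\boldsymbol\rho=\mathbf{My}/2\ne\mathbf 0$. Then

$$
0<\boldsymbol\rho^H\mathbf H\boldsymbol\rho=\tfrac x2\,\bar\lambda\;\mathbf y^H(\mathbf D^0)^{-1}\mathbf{Ty},
$$

so $\operatorname{Re}\lambda>0$. As $\mathbf p$ ranges over $\mathcal P$, these eigenvalues form a compact subset of the open right half-plane. Hence $|1-\epsilon\lambda|<1$ for all of them once $\epsilon$ is small. The last assertion follows from the regularity statement of Theorem 1. ∎

## Appendix D: Proofs of Theorems 3 and 4

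Number the buses along the line and take $|z|=1$. Since $\sec\theta-1\le\frac12\tan^2\theta$, (15) gives

$$
u_k\le\sec\theta_k-1\le\frac1{2\kappa^2k^2}\tag{16}
$$

for every strictly feasible demand. The demand $\mathbf p^*$ nearly attains this bound.

**Claim 7.** *If $\kappa\ge1/2$, then $\kappa\sin\theta_k\ge1/(k+7)$ at $\mathbf p^*$.*

*Proof.* The relations $\theta_1=\phi/2$ and $A_{k+1}'=A_k$ define positive decreasing angles. So $\mathbf p^*$ exists and lies in $\mathcal F_{1/2}$.

Let $a_k=x^2/(rA_k)$. We have $r^2\ge1/5$ and $A_1=2\sin(3\phi/4)\sin(\phi/4)\ge3x^2/8$, so $a_1\le6$. By (6), (16) and $u_k\le x^2$,

$$
a_k-a_{k-1}=\frac1{1-u_k/(2x^2)}\le1+\frac{u_k}{x^2}\le1+\frac5{2k^2}.
$$

Hence $a_k\le k+7$. Finally, $\kappa\sin\theta_k\ge1/a_k$ by (5). ∎

For $\kappa<2\sqrt2$, put $\mu=\sqrt{2/\kappa^2-1/4}$, so that $N_\kappa=e^{\pi/\mu}$.

### 1. Proof of Theorem 3(i)

Let $\rho(t)$ be the piecewise linear function with $\rho(k+\frac13)=\rho_k$. On $I_k=[k-\frac23,k+\frac13]$ we have $\int_{I_k}t^2\,dt\le k^2$. By the Cauchy–Schwarz inequality,

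$$
\tfrac14(\rho_k+\rho_{k-1})^2=\Big(\int_{I_k}\rho\,dt\Big)^2\le k^2\int_{I_k}\frac{\rho^2}{t^2}\,dt .
$$

Together with (16), this gives

$$
\boldsymbol\rho^T\mathbf H\boldsymbol\rho\ge\int_{1/3}^{n+1/3}\Big(\rho'^2-\frac{2\rho^2}{\kappa^2t^2}\Big)dt .
$$

The function $f(t)=\sqrt t\sin(\mu\log4t)$ solves $f''=-2f/(\kappa^2t^2)$. Take $c_1=1/(6e^2)$. Then on the interval of integration,

$$
0<\mu\log4t\le\pi-2\mu<\pi-\arctan2\mu,
$$

so $f>0$ and $f'>0$ there. Since $\rho(1/3)=0$, the integral equals

$$
\int f^2\big((\rho/f)'\big)^2dt+\frac{f'}f\rho^2\Big|_{t=n+1/3},
$$

which is positive for $\boldsymbol\rho\ne\mathbf 0$. Every strictly feasible demand is therefore regular, and Theorem 2 applies. ∎

### 2. Proof of Theorem 3(ii)

We first find a strictly feasible demand at which $\mathbf H$ has a negative eigenvalue.

If $\kappa<1/2$, then $\phi>\pi/3$. Load only bus 1, with $\pi/3<\theta_1<\phi$. The all-ones vector gives $\boldsymbol\rho^T\mathbf H\boldsymbol\rho=2-\sec\theta_1<0$.

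If $\kappa\ge1/2$, use $\mathbf p^*$ and set

$$
L=\log\frac{n+8}8,\qquad
\nu=\frac\pi L,\qquad
f(t)=\sqrt t\,\sin\big(\nu\log(t/8)\big),\qquad
\rho_k=f(k+8).
$$

Let $J_k=[k+7,k+8]$. Then $(\rho_k-\rho_{k-1})^2\le\int_{J_k}f'^2\,dt$. For $t\in J_k$, Claim 7 gives $\sec\theta_k-1\ge1/(2\kappa^2t^2)$, and

$$
\tfrac14(\rho_k+\rho_{k-1})^2\ge f(t)^2-2|f(t)|\max_{J_k}|f'| .
$$

We have $|f|\le\nu\sqrt t\log t$ and $|f'|\le\nu(1+\log t)/\sqrt t$. So the subtracted term is at most an absolute constant times $\nu^2\log^2t$.

Since $2/\kappa^2\le8$ and $\int_8^\infty t^{-2}\log^2t\,dt<\infty$, there is an absolute constant $C$ such that

$$
\boldsymbol\rho^T\mathbf H\boldsymbol\rho
\le\int_8^{n+8}\Big(f'^2-\frac{2f^2}{\kappa^2t^2}\Big)dt+C\nu^2
=\nu^2\Big[C-\frac L2\Big(\frac{\mu^2L^2}{\pi^2}-1\Big)\Big].
$$

The equality uses $f''=-(\nu^2+\frac14)f/t^2$, the vanishing of $f$ at both ends, and $\int f^2/t^2\,dt=L/2$.

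The bracket is negative when $L\ge\pi/\mu+C+1$. This holds for $n\ge c_2N_\kappa$ with $c_2=8e^{C+1}$.

In either case, scale the demand up from zero. The matrix $\mathbf H$ starts out positive definite. It is symmetric and tridiagonal with nonzero entries next to the diagonal, so its eigenvalues are always simple. At some intermediate demand, exactly one eigenvalue is therefore negative and the others are positive.

At that demand $\det\mathbf M<0$, because $\det\mathbf T>0$. For every positive diagonal $\mathbf D$, the real matrix $\mathbf{DM}$ then has a negative real eigenvalue. ∎

### 3. Proof of Theorem 4

By Theorem 1 and Appendix C, $\mathbf H\succ0$ at $\mathbf p^*$. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative. Let $\mathbf g$ be the $k$th column of $\mathbf H^{-1}$, and set $g_0=0$.

Since $\mathbf H\preceq\mathbf H(\mathbf 0)$, we have $g_k\ge(\mathbf H(\mathbf 0)^{-1})_{kk}=k$. For $1\le i<k$, the equation $(\mathbf{Hg})_i=0$ gives $2g_i\ge g_{i-1}+g_{i+1}$. By concavity, $g_i\ge(i/k)g_k$ for $i\le k$.

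Using (14) and Claim 7,

$$
M_{kk}=2x\Big(g_k-\sum_{i\le k}\beta_i(g_i+g_{i-1})\Big)
\le2xg_k\Big(1-\frac1k\sum_{i\le k}\frac{2i-1}{i+7}\Big).
$$

The last bracket tends to $-1$. So there is an absolute constant $k_0$ such that $M_{kk}\le-xk$ for $k_0\le k\le n$.

For $k<k_0$, let $\mathbf y$ be the $k$th unit vector in Appendix B. Then $F_i=0$ for $i>k$, and $|F_i|\le3^{k-i}$ for $i\le k$ by (11). By (8), $|\rho_i|\le\frac53(|\rho_{i-1}|+|F_i|)$. Hence $|M_{kk}|\le C'$ for an absolute constant $C'$.

If $\mathbf D$ stabilizes $\mathbf p^*$, every eigenvalue of $\mathbf{DM}$ has positive real part. Therefore

$$
0<\operatorname{tr}(\mathbf{DM})\le C'k_0\max_kd_k-x\,\big(\min_kd_k\big)\sum_{k=k_0}^nk,
$$

which gives $\max_kd_k/\min_kd_k\ge c_3n^2$. ∎
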